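# SEMIDEFINITE REPRESENTABILITY OF CONVEX TRACE POLYNOMIALS IN SEVERAL MATRIX VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baes represented $\operatorname{tr}(X^k)$ by linear matrix inequalities made of $n\times n$ blocks, in a pattern that does not depend on $n$. We ask whether this can be done for every function $\operatorname{tr}p(X_1,\dots,X_g)$ of real symmetric matrices that is convex for all $n$, where $p$ is a noncommutative polynomial. If $p$ is homogeneous of degree $2d$, it can, and convexity is equivalent to the positive semidefiniteness of one $g^d\times g^d$ matrix of coefficients. Without homogeneity, every such convex function of degree at most $2d$ has an exact representation of size $\mathcal O(n^{2d})$, for fixed $g$ and $d$. However, we construct one in two variables that, for all large $n$, has no block representation and no $SO(n)$-equivariant representation of size less than $n(n-1)/2$.

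**Key words.** Semidefinite optimization, trace convexity, noncommutative polynomials, equivariant lifts.

**AMS subject classifications.** 90C22, 15A45, 47A63, 52A41.

## 1. Introduction

A convex function can be passed to a semidefinite solver once its epigraph is described by linear matrix inequalities (LMI's). For a function of $n\times n$ matrices, one wants a single description that works for all $n$ and grows slowly with $n$. Baes [2] obtained one for $\operatorname{tr}(X^k)$ on positive semidefinite matrices, with $\mathcal O(\log k)$ inequalities of dimension $2n$. In this note we study what remains of this phenomenon when the power is replaced by a polynomial in several noncommuting matrices.

We write $\mathbf S^n$ for the real symmetric $n\times n$ matrices and $\mathbf S^n_+$ for the positive semidefinite ones. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a tuple $H$, we put $|H|^2:=\sum_i\|H_i\|_F^2$. A word $w$ in the letters $x_1,\dots,x_g$ has length $|w|$ and reversal $w^*$. By a *trace polynomial* we mean a finite sum
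$$f(X)=\sum_w p_w\operatorname{tr}w(X),\qquad X\in(\mathbf S^n)^g,\quad p_w\in\mathbf R.$$
Products of traces are not allowed. By averaging, we always take $p_w$ invariant under cyclic rotation and reversal of $w$. We call $f$ a *trace form* if all its words have the same length. We call it *convex* if it is convex on $(\mathbf S^n)^g$ **for every** $n$.

DEFINITION 1.1. *A* block representation *of $f$ on $(\mathbf S^n)^g$ is a formula*
$$f(X)=\inf\Big\{\sum_jc_j\operatorname{tr}W_j:\ A_0\otimes I_n+\sum_iA_i\otimes X_i+\sum_j(B_j\otimes W_j+B_j^T\otimes W_j^T)\succeq0\Big\},$$
*where the $W_j$ range over $\mathbf R^{n\times n}$, the $c_j$ are real numbers, and $A_i=A_i^T$ and $B_j$ are real matrices of a common size.*

The representations in [2] are of this kind. The following notion, studied in [6], only asks that the symmetry of $f$ be respected.

DEFINITION 1.2. *A* representation of size $m$ *of $f$ on $(\mathbf S^n)^g$ is an equality $\operatorname{epi}f=P(\mathbf S^m_+\cap\mathcal L)$, with $\mathcal L$ an affine subspace and $P$ an affine map. It is* equivariant *if there is a continuous homomorphism $\rho:SO(n)\to O(m)$ such that conjugation by $\rho(O)$ preserves $\mathcal L$ and corresponds, under $P$, to $(X,t)\mapsto(OXO^T,t)$.*

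In Section 2, we characterize the convex trace forms and give each a block representation that does not depend on $n$. In Section 3, we show that every convex trace polynomial has an equivariant representation of size polynomial in $n$. In Section 4, we show that without homogeneity, block representations may fail to exist and equivariant ones may need quadratic size.

## 2. Semidefinite representability of convex trace forms

Functions of one matrix can be represented through their eigenvalues [3]. More compact constructions are known for powers [2, 19, 13] and for Lieb's function of two matrices [5]. They treat particular functions. On the algebraic side, a polynomial that is convex for the order $\succeq$ has degree at most two [11], whereas convexity of the trace is much less restrictive. Klep, McCullough and Nelson [15] characterized it in one variable by sums of Hermitian squares.

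For $X\in(\mathbf S^m)^g$, $Y\in(\mathbf S^n)^g$ and $H\in(\mathbf R^{m\times n})^g$, let
$$Q_{X,Y}(H):=\sum_{i,j,u,v}(|u|+|v|+2)\,p_{x_iux_jv}\operatorname{tr}\big(H_i^Tu(X)H_jv(Y)\big).$$
By cyclic invariance, the second derivative of $f$ in a symmetric direction $H$ is
$$f''(X)[H]=Q_{X,X}(H).\tag{1}$$

LEMMA 2.1. *If $f$ is convex, then $Q_{X,Y}(H)\ge0$ for all $X,Y,H$.*

*Proof.* Evaluate (1) at $X\oplus Y$ in the direction with components $\begin{pmatrix}0&H_i\\H_i^T&0\end{pmatrix}$. The rotation $x_iux_jv\mapsto x_jvx_iu$ shows that the two diagonal blocks contribute equally. The result is $2Q_{X,Y}(H)$. ∎

A convex form of odd degree is linear, so let $f$ be a trace form of degree $2d\geq2$. Its *coefficient matrix* is the symmetric matrix
$$T:=(p_{u^*v})_{|u|=|v|=d}.$$
Introduce an $n\times n$ variable $M_w$ for each word of length at most $2d$, and consider
$$\begin{aligned}\min\ &\sum_{|w|=2d}p_w\operatorname{tr}M_w\\ \text{s.t. }&(M_{u^*v})_{|u|,|v|\le d}\succeq0,\quad M_{w^*}=M_w^T,\quad M_\emptyset=I_n,\quad M_{x_i}=X_i.\end{aligned}\tag{2}$$
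This problem has one LMI, of dimension $(1+g+\dots+g^d)n$.

PROPOSITION 2.1. *For a trace form $f$ of degree $2d$, the following are equivalent:*

1. *$f$ is convex;*
2. *$T\succeq0$;*
3. *the optimal value of (2) is $f(X)$, for every $n$ and every $X\in(\mathbf S^n)^g$.*

*Proof.* The optimal value of (2) is convex in $X$, so 3 implies 1.

Assume 1, and fix a real vector $a=(a_w)_{|w|=d}$. Lemma 2.1, with $n=1$ and $Y=0$, gives
$$\sum_{i,j}\ \sum_{|u|=|v|=d-1}T_{ux_i,vx_j}\langle u(X)h_i,v(X)h_j\rangle\ge0\tag{3}$$
for all $X$ and all vectors $h_i$. If $d=1$, take $h_i=a_{x_i}$ to get $a^TTa\ge0$.

If $d\ge2$, we use truncated creation operators, as is customary for noncommutative polynomials. Take an orthonormal basis consisting of vectors $e_v$, $1\le|v|\le d-1$, and one more vector $e$. For $\tau>0$, define
$$C_ie_v:=\begin{cases}e_{x_iv}&\text{if }|v|<d-1,\\ \tau a_{x_iv}e&\text{if }|v|=d-1,\end{cases}\qquad C_ie:=0.$$
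Put $X_i:=C_i+C_i^T$ and $h_i:=e_{x_i}$. When $d-1$ letters are applied to $h_i$, only the last one can reach $e$. Hence $u(X)h_i$ is $\tau a_{ux_i}e$ plus a vector independent of $\tau$. Dividing (3) by $\tau^2$ and letting $\tau\to\infty$ gives $a^TTa\ge0$. Thus 1 implies 2.

Assume 2. The point $M_w=w(X)$ is feasible for (2) and has value $f(X)$. For the reverse inequality, take any feasible point and set
$$c_k:=\sum_{|u|=k,\ |v|=2d-k}p_{uv}\operatorname{tr}\big(M_u\,v(X)\big),\qquad0\le k\le2d.$$
Then $c_0=c_1=f(X)$, and $c_{2d}$ is the value of the objective. Factor $M_{u^*v}=R_u^TR_v$. For a word $u=u'u''$ of length $d$ with $|u'|=j$, put $V_j(u):=R_{u'}u''(X)$. We have
$$\langle V_j(u),V_l(v)\rangle_F=\operatorname{tr}\big(M_{u'^*v'}\,(v''u''^*)(X)\big),$$
and $u^*v$ is a rotation of $u'^*v'v''u''^*$. Therefore
$$c_{j+l}=\sum_{|u|=|v|=d}T_{uv}\langle V_j(u),V_l(v)\rangle_F.$$
Since $T\succeq0$, the Hankel matrix $(c_{j+l})_{0\le j,l\le d}$ is positive semidefinite. The univariate polynomial $s^{2d}-2ds+2d-1$ is nonnegative, hence a sum of squares. It follows that $c_{2d}\ge2dc_1-(2d-1)c_0=f(X)$. ∎

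Condition 2 is a form of reflection positivity, and the last argument is related to the chessboard estimates of [7]. As an example,
$$\operatorname{tr}(X_1^4+X_2^4+aX_1^2X_2^2+bX_1X_2X_1X_2)\ \text{ is convex}\iff2|b|\le a\le4.$$
By contrast, deciding the convexity of quartic forms in commuting variables is NP-hard [1].

We shall need a trace form whose Hessian dominates all words of a given length.

LEMMA 2.2. *For $g=2$ and $d\ge2$, there is a trace form $\varphi_d$ of degree $2d$ such that*
$$\varphi_d''(X)[H]\ge\sum_i\sum_{|u|+|v|=d-1}\|u(X)H_iv(X)\|_F^2,\tag{4}$$
*and $|\varphi_d(X)|\le128^dn$ whenever $\|X_1\|,\|X_2\|\le4$.*

*Proof.* Let $p_w$ count the noncrossing pairings of $\{1,\dots,2d\}$ that only join equal letters of $w$. These coefficients are invariant under rotation and reversal. Their sum is at most $4^d2^d$, which gives the second claim.

By the free Wick formula [18], $p_{u^*v}=\langle u(s)e_\emptyset,v(s)e_\emptyset\rangle$, where $s_i$ is the sum of the $i$-th creation operator on the full Fock space and its adjoint. The vector $u(s)e_\emptyset$ is $e_u$ plus a combination of basis vectors indexed by shorter words. Thus $T\succeq I$.

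Let $V_j(w)$ now denote $w(X)$ with its $(j+1)$-th factor $X_i$ replaced by $H_i$. As in the previous proof,
$$q_{j+l}:=\sum_{u,v}T_{uv}\langle V_j(u),V_l(v)\rangle_F,\qquad 0\le j,l<d,$$
depends only on $j+l$ and defines a positive semidefinite Hankel matrix. By (1),
$$\varphi_d''(X)[H]=2d\sum_{k=0}^{2d-2}q_k=d\Big(q_0+q_{2d-2}+\sum_{j=0}^{d-2}(q_{2j}+2q_{2j+1}+q_{2j+2})\Big).$$
The terms of the last sum are nonnegative, and the sequence $(q_{2j})$ is nonnegative and convex. So the whole expression is at least $\sum_jq_{2j}$. Since $T\succeq I$, this proves (4). ∎

## 3. Semidefinite representability of convex trace polynomials

We now drop homogeneity. Lasserre [16] and Helton and Nie [12] observed that a moment relaxation is exact when the supporting hyperplanes have sum of squares certificates of bounded degree. Convex polynomials need not have such certificates. We show that convex trace polynomials always do, using the following form of the theorem of Helton and McCullough.

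LEMMA 3.1 ([10, Theorem 1.1(2)], with the constant pencil $1$). *Let $\Pi$ be a symmetric matrix of real noncommutative polynomials of degree at most $2k$. If $\Pi(X)\succeq0$ for all $m$ and all $X\in(\mathbf S^m)^g$, then $\Pi$ is a finite sum $\sum_lR_l^*R_l$, where the $R_l$ are matrices of noncommutative polynomials of degree at most $k$.*

Let $f$ have degree at most $2d$. Regard it as an ordinary polynomial in the $\kappa:=gn(n+1)/2$ entries of $X$. Let $\Lambda$ range over the linear functionals on polynomials of degree at most $2d$ in these entries. For $Y\in(\mathbf S^n)^g$, consider
$$\min\big\{\Lambda(f):\ \Lambda(1)=1,\ \ \Lambda(X)=Y\text{ entrywise},\ \ \Lambda(q^2)\ge0\text{ whenever }\deg q\le d\big\}.\tag{5}$$
The last condition is one LMI of dimension $\binom{\kappa+d}{d}=\mathcal O(n^{2d})$. The problem respects the action of $SO(n)$ on polynomials.

PROPOSITION 3.1. *If $f$ is a convex trace polynomial of degree at most $2d$, then the optimal value of (5) is $f(Y)$ for every $n$ and every $Y$. Hence $f$ has an equivariant representation of size $1+\binom{\kappa+d}{d}$.*

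*Proof.* Evaluation at $Y$ is feasible and has value $f(Y)$. For the reverse inequality, define a $gn\times gn$ matrix of noncommutative polynomials by
$$\Pi_{(i,a),(j,b)}:=\sum_{u,v}(|u|+|v|+2)\,p_{x_iux_jv}\,v(Y)_{ba}\;u.$$
The invariance of the coefficients makes $\Pi$ symmetric. If $h$ is the vector listing the columns of $H_1,\dots,H_g$, then $Q_{X,Y}(H)=h^T\Pi(X)h$. By Lemmas 2.1 and 3.1,
$$Q_{X,Y}(H)=\sum_l\|R_l(X)h\|^2,\qquad\deg R_l\le d-1.\tag{6}$$

The telescoping identity $w(X)-w(Y)=\sum_{w=ux_jv}u(X)(X_j-Y_j)v(Y)$ gives
$$\langle\nabla f(X)-\nabla f(Y),X-Y\rangle=Q_{X,Y}(X-Y).$$
Apply this with $Y+s(X-Y)$ in place of $X$ and integrate:
$$f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle=\int_0^1s\,Q_{Y+s(X-Y),Y}(X-Y)\,ds.$$
By (6), the integrand is a sum of squares of polynomials of degree at most $d$ in the entries of $X$. Applying a feasible $\Lambda$ yields $\Lambda(f)\ge f(Y)$. ∎

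For $g=1$, the smaller problem (2) remains exact without homogeneity, if its objective is summed over all words. Indeed, let $\xi$ be a unit eigenvector of $X$ with eigenvalue $\lambda$. The numbers $\xi^TM_{x^k}\xi$ form a positive semidefinite Hankel matrix, with first moment $\lambda$. The convex polynomial $p$ minus its tangent at $\lambda$ is a sum of squares, so $\sum_kp_{x^k}\xi^TM_{x^k}\xi\ge p(\lambda)$. It remains to sum over an eigenbasis. We show next that two variables behave differently.

## 4. A convex trace polynomial without block representation

Call a map $\Phi(Z)=\sum_kK_kZK_k^*$ on real or complex square matrices *doubly stochastic* if $\sum_kK_kK_k^*=\sum_kK_k^*K_k=I$. It is *real* if the $K_k$ are real, and it acts on tuples componentwise. Small representations force Jensen's inequality for these maps.

LEMMA 4.1. *Suppose that $f$ has a block representation on $(\mathbf S^n)^g$, or that $n\ge7$ and $f$ has an equivariant representation of size less than $n(n-1)/2$. Then $f(\Phi(X))\le f(X)$ for every $X\in(\mathbf S^n)^g$ and every real doubly stochastic $\Phi$.*

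*Proof.* In the first case, apply $\mathrm{id}\otimes\Phi$ to the LMI. If $W$ is feasible for $X$, then $\Phi(W)$ is feasible for $\Phi(X)$, with the same objective value.

In the second case, we use standard facts about $SO(n)$ for $n\ge7$. Its only irreducible representations of dimension less than $n(n-1)/2$ are the trivial one and $\mathbf R^n$. So we may assume $\rho(O)=(I_r\otimes O)\oplus I_s$.

The scalar matrices, the traceless symmetric matrices, the skew-symmetric matrices and $\mathbf R^n$ are absolutely irreducible and pairwise inequivalent. The map $\Phi$ preserves the first three. By the Jacobson density theorem, there are finitely many $O_k\in SO(n)$ and $\alpha_k\in\mathbf R$ with
$$\sum_k\alpha_kO_kZO_k^T=\Phi(Z)\ \text{ for all }Z,\qquad\sum_k\alpha_kO_k=0.$$
Taking $Z=I$ shows that $\sum_k\alpha_k=1$.

Let $M\in\mathbf S^m_+\cap\mathcal L$ be mapped to $(X,f(X))$. Then $M':=\sum_k\alpha_k\rho(O_k)M\rho(O_k)^T$ lies in $\mathcal L$ and is mapped to $(\Phi(X),f(X))$. In the block decomposition of $\rho$, we have $M'=(\mathrm{id}\otimes\Phi)(M_{11})\oplus M_{22}\succeq0$. ∎

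Convexity alone gives this inequality when $\Phi$ is an average of orthogonal conjugations. Other doubly stochastic maps exist, including the non-factorizable ones of Haagerup and Musat [9]. Related inequalities for classes of non-polynomial convex functions are studied in [8, 14]. Our task is to violate the inequality with a single polynomial whose trace is convex in all dimensions.

PROPOSITION 4.1. *There are a convex trace polynomial $f$ in two variables and an integer $n_0$ with the following property. For every $n\ge n_0$, some $X\in(\mathbf S^n)^2$ and some real doubly stochastic $\Phi$ satisfy*
$$f(\Phi(X))>f(X).$$
*Consequently, for $n\ge n_0$, the function $f$ has no block representation, even with coefficients depending on $n$, and all its equivariant representations have size at least $n(n-1)/2$.*

The proof uses Voiculescu's almost commuting unitaries [20]. A doubly stochastic map can take a commuting pair close to these unitaries at a small loss of Frobenius norm (Lemma 4.2). The two pairs are nevertheless separated by a function with arbitrarily small Hessian (Lemma 4.3). We add a small multiple of $|X|^2$ to that function, and then pass to a globally convex polynomial (Lemma 4.4). The separating function plays the role of the winding number of Exel and Loring [4]. Its existence was suggested by the divergent spread of Wannier functions in Chern insulators [17].

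The first lemma is a discrete version of the usual coherent state quantization.

LEMMA 4.2. *Let $N\ge4$ be a square and $\omega:=e^{2\pi\mathrm i/N}$. There are unitaries $D_1,D_2,V_1,V_2$ of size $N^2$, real numbers $\lambda_1,\lambda_2$, and a complex doubly stochastic map $\Psi$, such that*
$$D_1D_2=D_2D_1,\qquad V_1V_2=\omega V_2V_1,\qquad\Psi(D_j)=\lambda_jV_j,\qquad0\le1-\lambda_j\le20/N.$$

*Proof.* Index the basis of $\mathbf C^N$ by residues $-N/2<k\le N/2$. Let $\Omega e_k=\omega^ke_k$ and $Se_k=e_{k+1}$, so that $\Omega S=\omega S\Omega$. Let $\psi$ be the unit vector proportional to $(\max\{\sqrt N-|k|,0\})_k$. The numbers $\lambda_1:=\psi^*\Omega\psi$ and $\lambda_2:=\psi^*S\psi$ are real, and
$$2(1-\lambda_1)=\|\Omega\psi-\psi\|^2\le4\pi^2/N,\qquad2(1-\lambda_2)=\|S\psi-\psi\|^2\le3/N.$$

For residues $a,b$, put $\psi_{ab}:=S^a\Omega^{-b}\psi$ and $E_{ab}:=\psi_{ab}\psi_{ab}^*/N$. Then $\operatorname{tr}(E_{ab}\Omega^kS^l)=\omega^{ak+bl}\psi^*\Omega^kS^l\psi/N$. As the matrices $\Omega^kS^l$ form an orthogonal basis,
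$$\sum_{a,b}E_{ab}=I,\qquad\sum_{a,b}\omega^aE_{ab}=\lambda_1\Omega,\qquad\sum_{a,b}\omega^bE_{ab}=\lambda_2S.$$
Index the basis of $\mathbf C^{N^2}$ by pairs $(a,b)$. The map $\Psi(Z):=\sum_{a,b}Z_{(a,b),(a,b)}\,E_{ab}\otimes I_N$ is completely positive, unital and trace preserving, hence doubly stochastic. Take $D_1:=\operatorname{diag}(\omega^a)$, $D_2:=\operatorname{diag}(\omega^b)$, $V_1:=\Omega\otimes I_N$ and $V_2:=S\otimes I_N$. ∎

The next lemma is the main step. Its proof uses a quantitative form of the random ergodic theorem.

LEMMA 4.3. *For every $\varepsilon>0$, there are an integer $N_0$ and a finite real combination $G$ of functions $\operatorname{Im}\operatorname{tr}w(U_1,U_2)$, with $w$ a word in $U_1^{\pm1},U_2^{\pm1}$, such that the following holds for unitaries of every size $m$.*

(a) *$G$ vanishes on commuting pairs, and $G\ge2m/N$ if $U_1U_2=e^{2\pi\mathrm i/N}U_2U_1$ with $N\ge N_0$.*

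(b) *Along every $C^2$ curve of unitary pairs,*
$$|G'|\le\varepsilon\sum_i\|U_i'\|_1,\qquad|G''|\le\varepsilon\sum_i\big(\|U_i'\|_F^2+\|U_i''\|_1\big).$$

*Proof.* Fix $L\ge2$. Let $v_1,v_2$ be random words of length $L$ in $U_1,U_2$. All letters are independent, and each letter of $v_j$ equals $U_j$ with probability $2/3$. Without cancelling letters, write
$$w:=v_1v_2v_1^{-1}v_2^{-1}=s_1\cdots s_{4L},\qquad G_L:=L^{-2}\,\mathbf E\operatorname{Im}\operatorname{tr}w.$$
We shall take $G$ to be an average of finitely many $G_L$.

If $U_1U_2=\omega U_2U_1$, then $w=\omega^\delta I$, where $\delta$ is the determinant of the $2\times2$ matrix of letter counts of $v_1,v_2$. We have $\mathbf E\delta=L^2/3$. So $G_L=0$ for $\omega=1$, while for $\omega=e^{2\pi\mathrm i/N}$ the number $NG_L/m$ tends to $2\pi/3>2$ as $N\to\infty$. This proves (a) for any such average.

Clearly $|G_L'|\le(4/L)\sum_i\|U_i'\|_1$. Likewise, the terms of $G_L''$ in which one letter is differentiated twice contribute at most $(4/L)\sum_i\|U_i''\|_1$.

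To treat the other terms, put $A_i:=U_i'U_i^*$ and $\mathrm{Ad}(v)Z:=vZv^*$. The maps $\mathrm{Ad}(v)$ are orthogonal on the real Hilbert space of skew-Hermitian matrices. Define
$$a_k(A):=\begin{cases}\mathrm{Ad}(s_1\cdots s_{k-1})A_i&\text{if }s_k=U_i,\\-\mathrm{Ad}(s_1\cdots s_k)A_i&\text{if }s_k=U_i^{-1}.\end{cases}$$
The remaining terms of $G_L''$ add up to $2\beta_L(A,A)$, where
$$\beta_L(A,B):=L^{-2}\,\mathbf E\sum_{k<l}\operatorname{Im}\operatorname{tr}\big(a_k(A)a_l(B)w\big),\qquad|\beta_L(A,B)|\le8|A||B|.\tag{7}$$

Let $\Delta:=\sum_i(1-\mathrm{Ad}(U_i))^*(1-\mathrm{Ad}(U_i))$. Split $A=A^{\rm lo}+A^{\rm mid}+A^{\rm hi}$, componentwise, using the spectral projections of $\Delta$ on
$$[0,L^{-4}],\qquad(L^{-4},L^{-1/2}],\qquad(L^{-1/2},\infty).$$
All the implied constants below are absolute.

*The low part.* Suppose $A=A^{\rm lo}$. Then $\|\mathrm{Ad}(v)A_i-A_i\|_F\le4|A|/L$ for every word $v$ of length at most $4L$. Up to an error $\mathcal O(|A|^2/L)$ in (7), we may therefore replace $a_k(A)$ by $b_k:=\pm A_i$, where $s_k=U_i^{\pm1}$. Moreover,
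$$|\operatorname{tr}(b_kb_lw)-\operatorname{tr}(b_lb_kw)|=|\operatorname{tr}(b_k(b_lw-wb_l))|\le4|A|^2/L.$$
With an error of the same order, we may thus replace $\sum_{k<l}$ by $\frac12\sum_{k\ne l}$. Since $w$ is a commutator, $\sum_kb_k=0$. Hence $\sum_{k\ne l}b_kb_l=-\sum_kb_k^2$, which has only $4L$ terms. We obtain
$$\beta_L(A^{\rm lo},A^{\rm lo})=\mathcal O(|A|^2/L).\tag{8}$$

*The high part.* Suppose $A=A^{\rm hi}$. Consider a word of length $\ell\le L$ whose letters are independent and equal $U_i$ with probability $\theta_i\ge1/3$. Define $a_1,\dots,a_\ell$ for this word as above, and set
$$M:=\sum_i\theta_i\mathrm{Ad}(U_i),\qquad\bar A:=\sum_i\theta_iA_i,\qquad\tilde A:=\sum_i\theta_i\mathrm{Ad}(U_i)^*A_i.$$
By independence, $\mathbf E\langle a_k,a_l\rangle=\langle\tilde A,M^{l-k-1}\bar A\rangle$ for $k<l$. Let $z:=\sum_{0\le j<r}(M^*)^j\tilde A$, with $r\le L$. Then $\|z\|_F\le L|A|$ and $\|(1-M^*)z\|_F\le2|A|$, so
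$$\langle z,\Delta z\rangle=2\sum_i\langle z,(1-\mathrm{Ad}(U_i))z\rangle\le6\langle z,(1-M)z\rangle\le12L|A|^2.$$
Since $\bar A$ lies in the high spectral subspace,
$$|\langle z,\bar A\rangle|\le\|\Delta^{1/2}z\|_F\,\|\Delta^{-1/2}\bar A\|_F\le\sqrt{12}\,L^{3/4}|A|^2.$$
Summing first over $l$ and then over $k$ gives $\mathbf E\|a_1+\dots+a_\ell\|_F^2\le8L^{7/4}|A|^2$.

Return to $w$. A sum of the $a_k(A)$ over a fixed interval of indices splits into at most four pieces. Up to a sign and an orthogonal map, each piece is a sum of the kind just estimated, for a subword of $v_1$ or $v_2$. Its expected norm is therefore $\mathcal O(L^{7/8}|A|)$. Using this for the inner sum in (7), in either order of summation, we get
$$|\beta_L(A^{\rm hi},B)|+|\beta_L(B,A^{\rm hi})|=\mathcal O(L^{-1/8}|A||B|)\quad\text{for all }B.\tag{9}$$

*The middle part.* For arbitrary $A$, estimates (7)–(9) give
$$\beta_L(A,A)=\mathcal O\big(L^{-1/8}|A|^2+|A||A^{\rm mid}|\big).$$
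Let $L_{j+1}:=L_j^8$ and $G:=\frac1J\sum_{j=1}^JG_{L_j}$. The $J$ middle intervals are disjoint. The corresponding components $A^{\rm mid}$ are therefore orthogonal, and their norms add up to at most $\sqrt J|A|$. So the average of the $\beta_{L_j}(A,A)$ is $\mathcal O((L_1^{-1/8}+J^{-1/2})|A|^2)$. Since $|A|^2=\sum_i\|U_i'\|_F^2$, claim (b) follows for $L_1$ and $J$ large enough. ∎

LEMMA 4.4. *Let $f$ be a trace polynomial in two variables, and $c>0$. Suppose that $f''(X)[H]\ge c|H|^2$, in every dimension, whenever $\|X_1\|,\|X_2\|\le26$. Then $f+12^{2-2d}\varphi_d$ is convex for arbitrarily large values of $d$.*

*Proof.* Let $e$ be the degree of $f$. Take $K>e$ and $d:=2\,K!+1$. Fix any $X$ and any $H$ with $|H|=1$. Define $r\geq0$ so that the right-hand side of (4) equals $r^{2d-2}$. We claim that
$$\|u(X)H_iv(X)\|_F\le r^k\qquad\text{if }k:=|u|+|v|\le K.\tag{10}$$
This is clear for $k=0$. Otherwise $j:=(d-1)/(2k)$ is an integer. The operator $\mathcal R:Z\mapsto(u^*u)(X)\,Z\,(vv^*)(X)$ is positive semidefinite, and $\|\mathcal R^jH_i\|_F^2$ is one of the terms in (4). By Hölder's inequality,
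$$\|u(X)H_iv(X)\|_F^2=\langle H_i,\mathcal RH_i\rangle\le\|\mathcal R^jH_i\|_F^{1/j}\le r^{2k}.$$

Below, $C$ denotes constants that depend only on $f$. Suppose first that $r\ge13$. By (1) and (10), $f''(X)[H]\ge-Cr^e$. The added term contributes at least $(r/12)^{2d-2}$. For large $K$, this exceeds $Cr^e$ for all $r\ge13$.

Suppose now that $r<13$. Obtain $\tilde X_l$ from $X_l$ by moving each eigenvalue to the nearest point of $[-26,26]$. An eigenvalue $t$ moves by at most $26(|t|/26)^{K-e}$. For $|u|+|v|\le e$, inequality (10) gives
$$\|(X_l-\tilde X_l)u(X)H_iv(X)\|_F\le26\cdot2^{e-K}13^e,$$
and the same holds with $X_l-\tilde X_l$ on the right. In each product $u(X)H_jv(X)$ occurring in (1), replace $X$ by $\tilde X$ one letter at a time, from the outside inwards. Since $\|\tilde X_l\|\le26$, we get
$$f''(X)[H]\ge f''(\tilde X)[H]-C2^{-K}\ge c-C2^{-K}.$$
This is positive for large $K$, and $\varphi_d''\ge0$. ∎

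*Proof of Proposition 4.1.* We first encode two complex matrices in two real symmetric ones. For a complex $m\times m$ matrix $Z$, let
$$\hat Z:=\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix},$$
with entrywise real and imaginary parts, and let $E:=\widehat{\mathrm iI_m}$. For $Z=(Z_1,Z_2)$, define $\mathcal X(Z)\in(\mathbf S^{8m})^2$ by
$$\mathcal X_1:=\operatorname{diag}(1,2,3,4)\otimes I_{2m},\qquad\mathcal X_2:=\begin{pmatrix}0&I&\hat Z_1&E\\I&0&I&\hat Z_2\\\hat Z_1^T&I&0&I\\E^T&\hat Z_2^T&I&0\end{pmatrix}.$$

The diagonal matrix units of this $4\times4$ pattern are polynomials in $\mathcal X_1$. The identity blocks of $\mathcal X_2$ then give all the other matrix units. So $I_4\otimes B$ is a fixed polynomial in $\mathcal X(Z)$ for each block $B$ of $\mathcal X_2$. In particular, there are complex noncommutative polynomials $z_1,z_2$, independent of $m$ and $Z$, with
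$$z_j(\mathcal X(Z))=I_4\otimes\tfrac12\hat Z_j(I-\mathrm iE).$$
After a fixed unitary change of basis, this matrix is the direct sum of four copies of $Z_j\oplus0$.

For an arbitrary real symmetric pair $X$, define the unitaries
$$U_j(X):=\exp\left(\frac\pi2\begin{pmatrix}0&z_j(X)\\-z_j(X)^*&0\end{pmatrix}\right)\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$
Their blocks are series $\sum_wc_ww(X)$ with $\sum_w|c_w|R^{|w|}<\infty$ for all $R$. Differentiate term by term in a direction $H$. For $\|X_1\|,\|X_2\|\le26$, Hölder's inequality gives
$$\sum_j\big(\|U_j'\|_F^2+\|U_j''\|_1\big)\le C_0|H|^2,$$
where $C_0$ depends only on $z_1,z_2$.

Take $G$ from Lemma 4.3 with $\varepsilon:=\min\{10^{-3},1/(40C_0)\}$, and put
$$\Gamma(X):=G(U_1(X),U_2(X)),\qquad f_0(X):=\Gamma(X)+\tfrac1{40}|X|^2.$$
Then $f_0''(X)[H]\ge|H|^2/40$ whenever $\|X_1\|,\|X_2\|\le26$.

Fix a square $N\ge\max\{N_0,25\}$ and apply Lemma 4.2. Set
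$$X^0:=\mathcal X(D_1,D_2),\qquad Y^0:=\mathcal X(\lambda_1V_1,\lambda_2V_2),\qquad n_0:=8N^2.$$
If $\Psi$ is given by the matrices $K_k$, then the matrices $I_4\otimes\hat K_k$ define a real doubly stochastic map $\Phi$. It fixes the blocks $I$ and $E$, so $\Phi(X^0)=Y^0$. Moreover,
$$|X^0|^2-|Y^0|^2=4N^2\sum_j(1-\lambda_j^2)\le320N.\tag{11}$$

If $Z_1,Z_2$ are unitary, then $U_j(\mathcal X(Z))$ is the direct sum of four copies of $Z_j\oplus Z_j^*$ and of a matrix independent of $j$. Lemma 4.3(a) thus gives $\Gamma(X^0)=0$. The pair $(V_1^*,V_2^*)$ satisfies the same relation as $(V_1,V_2)$, so it also gives $\Gamma(\mathcal X(V_1,V_2))\ge16N$.

Along the segment from $\mathcal X(V_1,V_2)$ to $Y^0$, parametrized by $[0,1]$, the matrices $U_j$ have size $16N^2$ and satisfy $\|U_j'\|\le10\pi/N$. By Lemma 4.3(b), $\Gamma$ changes by at most $320\pi\varepsilon N\le2N$. Together with (11), this yields
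$$f_0(Y^0)-f_0(X^0)\ge16N-2N-8N>0.$$

It remains to replace $f_0$ by a polynomial. We have $f_0(X)=\sum_w\gamma_w\operatorname{tr}w(X)$, with real $\gamma_w$ and $\sum_w|\gamma_w|R^{|w|}<\infty$ for all $R$. For $\|X_1\|,\|X_2\|\le26$, the second derivative of $\operatorname{tr}w(X)$ is at most $|w|^226^{|w|}|H|^2$ in absolute value, in every dimension. A long enough truncation $f_1$ therefore satisfies $f_1''(X)[H]\ge|H|^2/80$ on this set, and $f_1(Y^0)>f_1(X^0)$.

By Lemma 4.4, the trace polynomial $f:=f_1+12^{2-2d}\varphi_d$ is convex for arbitrarily large $d$. The components of $X^0$ and $Y^0$ have norm at most $4$. Since $128<12^2$, Lemma 2.2 shows that the added term tends to zero at both points. So we can choose $d$ with $f$ convex and $f(Y^0)>f(X^0)$.

For $n>n_0$, use $X^0\oplus0$ and the doubly stochastic map given by the matrices $(I_4\otimes\hat K_k)\oplus0$ and $0\oplus I$. The last assertion of the proposition follows from Lemma 4.1. ∎

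The inequality of Lemma 4.1 passes to limits. Hence, for $n\ge n_0$, this $f$ is not even a pointwise limit of functions with block representations. We have not estimated its degree, and our lower bound on the size applies only to equivariant representations. We do not know whether the exponent of $n$ in Proposition 3.1 must grow with the degree.
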